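\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\defeq}{:=}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hcD}{\widehat{\cD}}
\newcommand{\ext}{\textup{ext}}
\newcommand{\cost}{\textup{cost}}
\newcommand{\ldce}{{\underline{\mathsf{dCE}}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Tree}{\mathsf{AffineTree}}
\newcommand{\Insert}{\mathsf{Insert}}
\newcommand{\Apply}{\mathsf{Apply}}
\newcommand{\Search}{\mathsf{Search}}

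\title{Tolerant Calibration Testing in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration tester receives $n$ prediction-outcome pairs from a distribution and decides whether its lower distance to calibration (LDTC) is at most $\eps_2$ or at least $\eps_1$. Hu, Jambulapati, Tian and Yang gave sample-optimal testers which take $O(n\log^2 n)$ time when $\eps_2$ is a small enough fraction of $\eps_1$, and $O(n^2\log n)$ time in general. We give a deterministic, sample-optimal tester which takes $O(n)$ time for all $\eps_1>\eps_2$. This running time is optimal.

The main ingredient is an algorithm which computes the LDTC of any distribution on $n$ points \emph{exactly}, together with an optimal coupling, in $O(n\log n)$ time. This too is optimal, in the algebraic computation tree model. Earlier algorithms gave a constant-factor approximation in comparable time, or an additive approximation in larger polynomial time. Our algorithm rests on a structure theorem: an optimal coupling has only three phases, and it can be found by minimizing an explicit function of one real variable.
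\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A user of a probabilistic classifier would like to take its outputs at face value: among the cases that are assigned probability $0.3$, three in ten should turn out positive. This property is called \emph{calibration}. Formally, a distribution of a prediction $v\in[0,1]$ and an outcome $y\in\{0,1\}$ is calibrated when $\E[y\mid v]=v$ almost surely. Trained models often fail to have this property \cite{GPSW17}, so one wants to measure the failure from data, using few samples and little computation.

B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} proposed to measure it by how far the predictions must move in order to become calibrated. The version of their measure that we study depends only on the law of $(v,y)$.

\begin{definition}[Lower distance to calibration \cite{BGHN23}]\label{def:ldtc}
For a distribution $\cD$ on $[0,1]\times\{0,1\}$, let $\ext(\cD)$ be the set of laws of triples $(u,v,y)\in[0,1]^2\times\{0,1\}$ with $(v,y)\sim\cD$ and $\E[y\mid u]=u$. The \emph{LDTC} of $\cD$ is
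\[\ldce(\cD)\defeq\inf_{\Pi\in\ext(\cD)}\E_{\Pi}|u-v|.\]
\end{definition}

We call the elements of $\ext(\cD)$ \emph{couplings}. Even for an empirical distribution, the new prediction $u$ ranges over a continuum, so Definition~\ref{def:ldtc} is a linear program with infinitely many variables. The known fast algorithms compute a surrogate which agrees with the LDTC only up to constant factors. We show that the LDTC itself can be computed in the time it takes to sort the sample, and can be tested in linear time.

\subsection{Our results}\label{ssec:results}

We study the following problem of Hu, Jambulapati, Tian and Yang \cite{HJTY24}.

\begin{definition}[Calibration testing \cite{HJTY24}]\label{def:testing}
Let $0\le\eps_2<\eps_1\le1$. An \emph{$(\eps_1,\eps_2)$-tolerant calibration tester} with $n$ samples receives $n$ independent draws from an unknown $\cD$. With probability at least $\frac23$, it must answer ``yes'' if $\ldce(\cD)\le\eps_2$, and ``no'' if $\ldce(\cD)\ge\eps_1$. The case $\eps_2=0$ is called \emph{$\eps_1$-calibration testing}.
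\end{definition}

The optimal number of samples is $n=\Theta((\eps_1-\eps_2)^{-2})$, for $\eps_1\le\frac12$. The main theorem of \cite{HJTY24} attains it in $O(n\log^2n)$ time when $\eps_2=0$, and more generally when $\eps_1\ge(4+\Omega(1))\eps_2$. That tester uses the smooth calibration error as a surrogate, and some constant-factor gap between $\eps_1$ and $\eps_2$ is then unavoidable \cite[Lemma 13]{HJTY24}. For arbitrary $\eps_1>\eps_2$, the same paper gives a tester which takes $O(n^2\log n)$ time. Our first result replaces both running times by $O(n)$.

\begin{theorem}[Informal, see Theorem~\ref{thm:test}, Corollary~\ref{cor:test}]\label{thm:intro_test}
For all $0\le\eps_2<\eps_1\le1$, there is a deterministic $(\eps_1,\eps_2)$-tolerant calibration tester with $n=O((\eps_1-\eps_2)^{-2})$ samples which runs in time $O(n)$.
\end{theorem}

The tester makes one pass over the data, stores $O(\sqrt n)$ numbers, and inspects at most $3n$ binary digits of the predictions in total. In particular, it does not assume that a prediction can be rounded to a grid in unit time. Table~\ref{table:compare} compares it with earlier work.

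\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Thresholds & Time\\
\midrule
Smooth calibration error \cite[Theorems 1, 3]{HJTY24} & $\eps_1\ge(4+\Omega(1))\eps_2$ & $O(n\log^2n)$\\
The same, with the solver of \cite{JM13} & $\eps_1\ge(4+\Omega(1))\eps_2$ & $O(n\log n)$\\
Approximate LDTC \cite[Theorems 2, 4]{HJTY24} & all $\eps_1>\eps_2$ & $O(n^2\log n)$\\
Theorem~\ref{thm:intro_test} & all $\eps_1>\eps_2$ & $O(n)$\\
\bottomrule
\end{tabular}
\caption{Calibration testers with $n=\Theta((\eps_1-\eps_2)^{-2})$ samples.}\label{table:compare}
\end{table}

The tester calls an exact solver for the LDTC, which is our main technical contribution.

\begin{theorem}[Informal, see Theorems~\ref{thm:exact} and~\ref{thm:lower}]\label{thm:intro_exact}
Given a distribution $\cD$ supported on $n$ points, we can compute $\ldce(\cD)$ and an optimal coupling exactly, in deterministic time $O(n\log n)$. Every algebraic computation tree for $\ldce(\cD)$ has depth $\Omega(n\log n)$.
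\end{theorem}

To our knowledge, no polynomial-time exact algorithm was known. Additive error $\eta$ could be reached in time $O(n\log(n)/\eta^2)$ by a first-order method \cite[Proposition 3]{HJTY24}, or in time polynomial in the input length and $\log\frac1\eta$ by a recent ellipsoid-based algorithm of Wang and Yang \cite{WY26}.

The coupling we find uses at most one prediction value that does not occur in the input. This value can be irrational. Indeed, there is a rational sample of size six whose LDTC is irrational (Lemma~\ref{lem:irrational}), so no finite rational linear program gives the LDTC exactly in general.

\subsection{Our techniques}\label{ssec:techniques}

Think of $\cD$ as two kinds of mass on $[0,1]$, \emph{zeros} and \emph{ones}. A coupling moves this mass so that each destination $u$ receives zeros and ones in the ratio $(1-u):u$. Since the ratio varies with $u$, this is not an ordinary flow problem.

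Our starting point is a pair of exchange arguments (Lemma~\ref{lem:exchange}). Suppose that some zeros and some ones travel in opposite directions, and that the zeros land to the left of the ones. We shift a little mass from both landing points by $\eta$, either toward each other or away from each other. The terms of first order in $\eta$ cancel, and the second-order term is a strict gain. So this pattern never occurs in an optimal coupling. It follows that, up to the symmetry $(v,y)\mapsto(1-v,1-y)$, there are thresholds $\sigma<\tau$ which split the destinations into three phases. Below $\sigma$, the zeros have not moved. Between $\sigma$ and $\tau$, nothing arrives from the right. Above $\tau$, the ones have not moved.

The net displacement of every coupling is $\E[y-v]$, so only the leftward movement needs to be minimized. The middle phase has none. The leftward movement of the first phase is determined by the mass $x$ of ones that it consumes. That of the last phase is a nonincreasing function of $\tau$. Given $x$, a greedy rule for the middle phase makes $\tau$ as large as possible. This leaves a minimization over the single variable $x$ (Theorem~\ref{thm:formula}). We run the greedy rule for all $x$ at once, by maintaining a monotone piecewise linear function of $x$ in a search tree. The result is a closed form for the objective with $O(n)$ pieces.

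To obtain Theorem~\ref{thm:intro_test}, we apply this solver to a summary of the sample with $O(\sqrt n)$ atoms. Placing every sample in one of $\sqrt n$ bins would cost $\Theta(n\log n)$ comparisons. We instead read the $j$th binary digit of only $n2^{-j/2}$ predictions. The running time and the statistical error then both become geometric series.

\subsection{Related work}\label{ssec:related}

The LDTC, its linear program over a grid of destinations, and its estimation from $O(\eps^{-2})$ samples are due to \cite{BGHN23}. That paper also shows that the LDTC is within a factor of $2$ of the smooth calibration error of \cite{KF08}. The empirical smooth calibration error is the flat norm of a signed measure on the line, so an algorithm of Jab{\l}o\'nski and Marciniak-Czochra \cite{JM13} computes it in $O(n\log n)$ time. Hartline, Hu and Wu \cite{HHW25} give another constant-factor surrogate which is computable in $O(n\log n)$ time. Neither surrogate handles nearby thresholds. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} identify the LDTC with an earth mover's distance to the set of calibrated distributions, which we use in Lemma~\ref{lem:stable}.

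The works closest to Theorem~\ref{thm:intro_exact} are \cite{HJTY24} and \cite{WY26}. The latter writes the empirical LDTC as a convex program with $O(n^2)$ variables, and shows that a finitely supported optimum exists. When samples may not be split between destinations, one obtains a different quantity, the calibration distance of \cite{QZ24}. Qiao \cite{Qia26} computes it in $O(n^4)$ time for unweighted samples, and proves NP-hardness for weighted ones.

If rounding to a grid has unit cost, then binning the sample before calling the solver of \cite{HJTY24} already gives linear time in the regime of the first row of Table~\ref{table:compare}. For nearby thresholds, one could try to approximate a binned LDTC with an interior point method for programs of small treewidth \cite{DLY21}. We do not take that route, which would not give Theorem~\ref{thm:intro_exact}.

Several of our tools are borrowed. Dynamic programming over piecewise linear functions stored in a tree is used by \cite{JM13,HJTY24}, for a different recursion. The convex hull argument in Lemma~\ref{lem:cdf} is standard in Bayesian persuasion \cite{KG11}. The summary in Section~\ref{ssec:compress} is a multilevel Monte Carlo estimator \cite{Hei01,Gil08}, followed by monotone rearrangement \cite{CFG09}.

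\section{Preliminaries}\label{sec:prelims}

We write $[n]\defeq\{1,\dots,n\}$ and $a_+\defeq\max(a,0)$. The probability simplex in $\R^n$ is $\Delta^n$, the unit mass at $u$ is $\delta_u$, and $\norm{f}_1\defeq\int_0^1|f|$. The left limit of $f$ at $t$ is $f(t^-)$, with $f(0^-)\defeq0$. Running times count arithmetic operations, comparisons and square roots on real numbers, and pointer operations. We never use the floor function on the input.

Given $\cD$ and $y\in\{0,1\}$, we define
\[\mu_y(A)\defeq\cD(A\times\{y\}),\qquad F_y(t)\defeq\mu_y([0,t]),\qquad m_y\defeq F_y(1).\]
The \emph{reflection} $\cD^\dagger$ is the law of $(1-v,1-y)$ for $(v,y)\sim\cD$. Replacing $u$ by $1-u$ shows that $\ldce(\cD^\dagger)=\ldce(\cD)$.

We use the following classical fact \cite{Val74}. For two measures on $[0,1]$ of equal mass, the least cost of transporting one to the other, at price $|u-v|$, is the $L^1$ distance between their distribution functions. It is attained by matching their masses in increasing order. We also use two results on calibration.

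\begin{lemma}[Lemma 1, \cite{HJTY24}]\label{lem:samples}
There is a constant $c>0$ such that, for $0\le\eps_2<\eps_1\le\frac12$, every $(\eps_1,\eps_2)$-tolerant calibration tester uses more than $c(\eps_1-\eps_2)^{-2}$ samples.
\end{lemma}

\begin{lemma}[Section 2.2, \cite{GSTT26}]\label{lem:emd}
Let $W$ be the earth mover's distance on $[0,1]\times\{0,1\}$ for the metric $|v-v'|+|y-y'|$. Then $\ldce(\cD)$ is the infimum of $W(\cD,\mathcal{C})$ over calibrated distributions $\mathcal{C}$.
\end{lemma}

This implies a stability bound in terms of distribution functions.

\begin{lemma}\label{lem:stable}
Let $\cD,\cD'$ be distributions on $[0,1]\times\{0,1\}$, and let $F'_y,m'_y$ be defined from $\cD'$. Then
\[|\ldce(\cD)-\ldce(\cD')|\le|m_1-m_1'|+\norm{F_0-F_0'}_1+\norm{F_1-F_1'}_1.\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:emd} and the triangle inequality, the left side is at most $W(\cD,\cD')$. By Kantorovich--Rubinstein duality, this is the supremum of $\E_\cD f-\E_{\cD'}f$ over $1$-Lipschitz $f$. Integration by parts gives
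\[\E_\cD f-\E_{\cD'}f=(f(1,1)-f(1,0))(m_1-m_1')-\sum_{y\in\{0,1\}}\int_0^1\partial_tf(t,y)\,(F_y(t)-F_y'(t))\dd t.\]
The claim follows since $|f(1,1)-f(1,0)|\le1$ and $|\partial_tf|\le1$ almost everywhere.
\end{proof}

\section{Lower distance to calibration}\label{sec:ldtc}

This section gives the exact algorithm. Section~\ref{ssec:structure} determines the shape of an optimal coupling, and Section~\ref{ssec:formula} derives a univariate formula for the LDTC from it. Section~\ref{ssec:dp} evaluates the formula using a data structure, which is implemented in Section~\ref{ssec:tree}. Throughout, $\cD$ is supported on $n$ points $\{(v_i,y_i)\}_{i\in[n]}$, with arbitrary masses $p\in\Delta^n$.

\subsection{Optimal couplings have three phases}\label{ssec:structure}

We describe a coupling by the law of $u$. In this section, $\nu$ always denotes a finitely supported nonnegative measure on $[0,1]$, and its \emph{atoms} are the points of positive mass. Let
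\[N_0(t)\defeq\int_{[0,t]}(1-u)\dd\nu(u),\qquad N_1(t)\defeq\int_{[0,t]}u\dd\nu(u).\]
These are the masses of zeros and of ones that must land in $[0,t]$. We call $\nu$ \emph{feasible} if $N_0(1)=m_0$ and $N_1(1)=m_1$, and we let
\[\cost(\nu)\defeq\norm{N_0-F_0}_1+\norm{N_1-F_1}_1.\]

\begin{lemma}\label{lem:cdf}
The minimum of $\cost(\nu)$ over feasible $\nu$ exists and equals $\ldce(\cD)$. For every feasible $\nu$,
\begin{equation}\label{eq:leftward}
\cost(\nu)=\E_\cD[y-v]+2\int_0^1\big((N_0-F_0)_++(N_1-F_1)_+\big)\dd t.
\end{equation}
\end{lemma}
\begin{proof}
Given a feasible $\nu$, transport $\mu_0$ to $(1-u)\nu$ and $\mu_1$ to $u\nu$ in increasing order. This gives an element of $\ext(\cD)$ with $\E|u-v|=\cost(\nu)$, so $\ldce(\cD)\le\cost(\nu)$.

Conversely, for $\pi\in\Delta^n$ let $u(\pi)\defeq\sum_i\pi_iy_i$ and $c(\pi)\defeq\sum_i\pi_i|u(\pi)-v_i|$. The convex hull $K$ of $\{(\pi,c(\pi)):\pi\in\Delta^n\}$ is compact, as $c$ is continuous. Let $c^\star$ be the least number with $(p,c^\star)\in K$. For $\Pi\in\ext(\cD)$, let $\pi$ be the conditional law of $(v,y)$ given $u$. Then $u(\pi)=u$ almost surely, so $(p,\E|u-v|)=\E[(\pi,c(\pi))]\in K$. Hence $c^\star\le\ldce(\cD)$. Now write $(p,c^\star)$ as a finite convex combination $\sum_jw_j(\pi^j,c(\pi^j))$. Draw $j\sim w$, draw $i\sim\pi^j$, and output $(u(\pi^j),v_i,y_i)$. This is an element of $\ext(\cD)$ with $\E|u-v|=c^\star$. The law $\nu$ of its first coordinate is feasible, and $\cost(\nu)\le c^\star$.

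Finally, \eqref{eq:leftward} follows from $|a|=-a+2a_+$ and
$\int_0^1(F_0+F_1-N_0-N_1)\dd t=(1-\E v)-(1-m_1)$.
\end{proof}

We call a feasible $\nu$ of least cost \emph{optimal}. The next lemma is the source of all the structure we use. To interpret it, note that $N_y(a)>F_y(a)$ says that mass of label $y$ reaches $a$ from the right, while $N_y(a^-)<F_y(a^-)$ says that it reaches $a$ from the left.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\nu$ be optimal.
\begin{enumerate}
\item[(i)] There are no atoms $a<b$ with $N_0(a)>F_0(a)$ and $N_1(b^-)<F_1(b^-)$.
\item[(ii)] There are no atoms $a\le b$ with $N_0(a^-)<F_0(a^-)$ and $N_1(b)>F_1(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case, suppose that such atoms exist. Take $\rho>0$ smaller than half the mass of either atom, and smaller than the slack in both strict inequalities.

(i) Take $0<\eta<\frac{b-a}2$ such that $N_0,N_1,F_0,F_1$ are constant on $[a,a+\eta)$ and on $[b-\eta,b)$. Move mass $\rho$ of $\nu$ from $a$ to $a+\eta$, and mass $\rho$ from $b$ to $b-\eta$. The pair $(N_0,N_1)$ changes only on the following intervals, so the new measure is feasible.
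\[
\begin{array}{lll}
\text{interval} & \text{change in }(N_0,N_1) & \text{change in cost, at most}\\ \hline
{[a,a+\eta)} & -\rho\,(1-a,\ a) & \rho\eta\,(2a-1)\\
{[a+\eta,b-\eta)} & \rho\,(-\eta,\ \eta) & 2\rho\eta\,(b-a-2\eta)\\
{[b-\eta,b)} & \rho\,(1-b,\ b) & \rho\eta\,(1-2b)
\end{array}
\]
In the first row, $|N_0-F_0|$ falls by $\rho(1-a)$, because $N_0>F_0+\rho$ there. In the last row, $|N_1-F_1|$ falls by $\rho b$, because $N_1<F_1-\rho$ there. All other terms are bounded by the triangle inequality. The last column sums to $-4\rho\eta^2<0$, which contradicts optimality.

(ii) The strict inequalities force $a>0$ and $b<1$. Take $0<\eta<\min(a,1-b)$ such that the four functions are constant on $[a-\eta,a)$ and on $[b,b+\eta)$. Move mass $\rho$ from $a$ to $a-\eta$, and mass $\rho$ from $b$ to $b+\eta$. The only changes are now the following.
\[
\begin{array}{lll}
\text{interval} & \text{change in }(N_0,N_1) & \text{change in cost, at most}\\ \hline
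{[a-\eta,a)} & \rho\,(1-a+\eta,\ a-\eta) & \rho\eta\,(2a-2\eta-1)\\
{[a,b)} & \rho\,(\eta,\ -\eta) & 2\rho\eta\,(b-a)\\
{[b,b+\eta)} & -\rho\,(1-b-\eta,\ b+\eta) & \rho\eta\,(1-2b-2\eta)
\end{array}
\]
Again $|N_0-F_0|$ falls in the first row, $|N_1-F_1|$ falls in the last, and the sum is $-4\rho\eta^2<0$.
\end{proof}

To describe the first and last phases, we define
\[G_1(t)\defeq\int_{[0,t]}\frac{u}{1-u}\dd\mu_0(u)\quad(0\le t<1),\qquad G_0(t)\defeq m_0-\int_{(t,1]}\frac{1-u}{u}\dd\mu_1(u)\quad(0\le t\le1).\]
If $N_0=F_0$ on $[0,t]$, where $t<1$, then $(1-u)\nu=\mu_0$ there, and so $N_1(t)=G_1(t)$. Likewise, if $\nu$ is feasible and $N_1=F_1$ on $[t,1]$, then $u\nu=\mu_1$ on $(t,1]$, and so $N_0(t)=G_0(t)$.

\begin{proposition}[Three phases]\label{prop:phases}
After possibly replacing $\cD$ by $\cD^\dagger$, there are an optimal $\nu$ and numbers $x\in[0,m_1]$ and $\tau\in[0,1]$ such that the following hold.
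\begin{enumerate}
\item[(a)] $N_0\le F_0$ on $[0,\tau)$, and $N_1\le\max(F_1,x)$ on $[0,1]$.
\item[(b)] $N_1\ge\min(G_1,x)$ on $[0,1)$.
\item[(c)] $N_1=F_1$ and $N_0=G_0$ on $[\tau,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix an optimal $\nu$. We first find two thresholds. Let $\tau$ be the smallest atom $a$ with $N_0(a)>F_0(a)$, or $\tau\defeq1$ if there is none. We claim that
\begin{equation}\label{eq:tau}
N_0\le F_0\text{ on }[0,\tau),\qquad N_1\ge F_1\text{ on }[\tau,1].
\end{equation}
The first inequality holds since $N_0$ increases only at atoms and $F_0$ is nondecreasing. For the second, suppose that $N_1(t)<F_1(t)$ for some $t\ge\tau$. Then $t<1$, so $\tau$ is an atom with $N_0(\tau)>F_0(\tau)$. As $N_1(t)<N_1(1)$, there is a first atom $b>t$. It satisfies $N_1(b^-)=N_1(t)<F_1(b^-)$, contradicting Lemma~\ref{lem:exchange}(i).

Next, every atom $b$ with $N_1(b)>F_1(b)$ is less than $1$, and every atom $a$ with $N_0(a^-)<F_0(a^-)$ is positive. By Lemma~\ref{lem:exchange}(ii), atoms of the first kind lie strictly to the left of atoms of the second kind. So we can choose $\sigma\in(0,1)\setminus\{\tau\}$, not an atom, such that
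\begin{equation}\label{eq:sigma}
N_0(u^-)\ge F_0(u^-)\text{ for all atoms }u<\sigma,\qquad N_1(u)\le F_1(u)\text{ for all atoms }u>\sigma.
\end{equation}

The image $\nu^\dagger$ of $\nu$ under $u\mapsto1-u$ is optimal for $\cD^\dagger$, and the corresponding functions satisfy
\[(N_y^\dagger-F_y^\dagger)(t)=-(N_{1-y}-F_{1-y})((1-t)^-),\qquad(N_y^\dagger-F_y^\dagger)(t^-)=-(N_{1-y}-F_{1-y})(1-t).\]
Therefore \eqref{eq:tau} and \eqref{eq:sigma} hold for $\cD^\dagger$ and $\nu^\dagger$, with thresholds $1-\tau$ and $1-\sigma$. Reflection also preserves the property that $\tau$ is an atom or lies in $\{0,1\}$. We may thus assume that $\sigma<\tau$, and then $\tau$ is an atom or equals $1$. Let $x\defeq N_1(\sigma)$.

(a) The bound on $N_0$ is part of \eqref{eq:tau}. If no atom lies in $(\sigma,t]$, then $N_1(t)\le x$. Otherwise, the last such atom $u$ gives $N_1(t)=N_1(u)\le F_1(u)\le F_1(t)$, by \eqref{eq:sigma}.

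(b) If no atom lies in $(t,\sigma)$, then $N_1(t)\ge x$. Otherwise, fix any $s\le t$ and let $u$ be the first atom greater than $s$. Then $s<u<\sigma<\tau$, so \eqref{eq:sigma} and \eqref{eq:tau} give
\[N_0(s)=N_0(u^-)\ge F_0(u^-)\ge F_0(s)\ge N_0(s).\]
Hence $N_0=F_0$ on $[0,t]$, and $N_1(t)=G_1(t)$.

(c) We have $x\le N_1(\tau)\le F_1(\tau)$, by \eqref{eq:sigma} if $\tau$ is an atom and by feasibility if $\tau=1$. So (a) gives $N_1\le F_1$ on $[\tau,1]$. By \eqref{eq:tau} this is an equality, and $N_0=G_0$ on $[\tau,1]$ follows.
\end{proof}

\subsection{The LDTC is a univariate problem}\label{ssec:formula}

We now determine which pairs $(x,\tau)$ can be realized. Define the \emph{potential} of a measure $\nu$ by
\begin{equation}\label{eq:potential}
H(t)\defeq\int(t-u)_+\dd\nu(u)=tN_0(t)-(1-t)N_1(t)=tN_0(t^-)-(1-t)N_1(t^-).
\end{equation}
It is continuous and piecewise linear. Its right derivative is $S\defeq N_0+N_1$, and
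\begin{equation}\label{eq:recover}
N_0(t)=(1-t)S(t)+H(t),\qquad N_1(t)=tS(t)-H(t).
\end{equation}

Let $0=t_0<t_1<\dots<t_k=1$ be the elements of $\{0,1\}\cup\{v_i\}_{i\in[n]}$. The functions $F_0,F_1,G_0,G_1$ are constant on each $[t_i,t_{i+1})$. For $x\in[0,m_1]$, the \emph{greedy measure} $\gamma_x$ is built by visiting $t_0,\dots,t_{k-1}$ in order, and placing at $t_i$ the largest mass for which
\begin{equation}\label{eq:caps}
N_0(t)\le F_0(t)\quad\text{and}\quad N_1(t)\le\max(F_1(t),x)
\end{equation}
hold at $t=t_i$. Mass zero is always allowed, since the right sides are nondecreasing, and the largest mass is finite, since $t_i<1$. So $\gamma_x$ is well defined, and it satisfies \eqref{eq:caps} on $[0,1)$.

Let $H_x$ be the potential of $\gamma_x$, and let $h_i(x)\defeq H_x(t_i)$. Then $h_0=0$. By \eqref{eq:recover}, for $t\in[t_i,t_{i+1}]$,
\begin{equation}\label{eq:recursion}
H_x(t)=h_i(x)+(t-t_i)\min\left\{\frac{F_0(t_i)-h_i(x)}{1-t_i},\ \frac{\max(F_1(t_i),x)+h_i(x)}{t_i}\right\},
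\end{equation}
where the second term of the minimum is omitted for $i=0$. In particular, $H_x(t)$ is jointly continuous in $(x,t)$.

\begin{lemma}\label{lem:greedy}
Let $x\in[0,m_1]$.
\begin{enumerate}
\item[(i)] If $\nu$ satisfies \eqref{eq:caps} on $[0,\tau)$, then its potential satisfies $H\le H_x$ on $[0,\tau]$.
\item[(ii)] Each $h_i$ is a nondecreasing function of $x$.
\item[(iii)] For $\nu=\gamma_x$, we have $(N_1-F_1)_+\le(\min(G_1,x)-F_1)_+$ on $[0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Both potentials vanish at $0$. Suppose inductively that $H(t_i)\le h_i(x)$, and let $t_i<t\le\min(t_{i+1},\tau)$. Consider the affine function $\lambda(r)\defeq\int_{[0,t)}(r-u)\dd\nu(u)$. It satisfies $\lambda(t)=H(t)$, as well as
\[\lambda(t_i)\le H(t_i)\le h_i(x),\qquad\lambda(1)=N_0(t^-)\le F_0(t_i),\qquad-\lambda(0)=N_1(t^-)\le\max(F_1(t_i),x).\]
Substitute these bounds in the identities
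\[\lambda(t)=\frac{1-t}{1-t_i}\lambda(t_i)+\frac{t-t_i}{1-t_i}\lambda(1),\qquad\lambda(t)=\frac{t}{t_i}\lambda(t_i)-\frac{t-t_i}{t_i}\lambda(0),\]
the second of which is used only for $i\ge1$. The resulting upper bounds are the two branches of \eqref{eq:recursion}, so $H(t)\le H_x(t)$.

(ii) For $x'\le x$, apply (i) with $\nu=\gamma_{x'}$ and $\tau=1$.

(iii) If $G_1(t)\ge x$, the claim at $t$ follows from \eqref{eq:caps}. Suppose that $G_1(t)<x$. By induction over the points $t_i\le t$, the greedy mass at $t_i$ is $\mu_0(\{t_i\})/(1-t_i)$: this choice makes the first constraint in \eqref{eq:caps} tight, and it gives $N_1(t_i)=G_1(t_i)<x$. Hence $N_1(t)=G_1(t)=\min(G_1(t),x)$.
\end{proof}

By Proposition~\ref{prop:phases}(c) and \eqref{eq:potential}, the potential in the last phase must equal
\[B(t)\defeq tG_0(t)-(1-t)F_1(t)=t-m_1+\int_{(0,1]}\frac{(u-t)_+}{u}\dd\mu_1(u).\]
The function $B$ is continuous, is affine on each $[t_i,t_{i+1}]$, and has right derivative $G_0+F_1$. Also $B(1)=m_0$ and $B(0)\le0=H_x(0)$. We can therefore define
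\begin{gather*}
T(x)\defeq\max\{t\in[0,1]:H_x(t)\ge B(t)\},\\
L(x)\defeq\int_0^1\big(\min(G_1(t),x)-F_1(t)\big)_+\dd t,\qquad R(\tau)\defeq\int_\tau^1\big(G_0(t)-F_0(t)\big)_+\dd t,
\end{gather*}
and finally
\begin{equation}\label{eq:phi}
\Phi(\cD)\defeq\E_\cD[y-v]+2\min_{x\in[0,m_1]}\big\{L(x)+R(T(x))\big\}.
\end{equation}
This minimum exists. Indeed, $R$ is nonincreasing, so it equals the minimum of the continuous function $L(x)+R(\tau)$ over the nonempty compact set $\{(x,\tau):H_x(\tau)\ge B(\tau)\}$.

\begin{lemma}\label{lem:glue}
Let $x\in[0,m_1]$ and $\tau\defeq T(x)$. For some $\rho\ge0$, the measure
\[\nu_x\defeq\gamma_x|_{[0,\tau)}+\rho\,\delta_\tau+u^{-1}\mu_1|_{(\tau,1]}\]
is feasible and has $\cost(\nu_x)\le\E_\cD[y-v]+2L(x)+2R(\tau)$.
\end{lemma}
\begin{proof}
Let $(q_0,q_1)$ be the value of $(N_0(\tau^-),N_1(\tau^-))$ for $\gamma_x$. We claim that
\begin{equation}\label{eq:glue}
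(G_0(\tau),F_1(\tau))=(q_0,q_1)+\rho\,(1-\tau,\tau)\quad\text{for some }\rho\ge0.
\end{equation}
Suppose first that $\tau=1$. Then $q_0=H_x(1)\ge B(1)=m_0$, while \eqref{eq:caps} gives $q_0\le m_0$ and $q_1\le m_1$. So $\rho=m_1-q_1$ works. Now suppose that $\tau<1$. Then $H_x<B$ on $(\tau,1]$, and $H_x(\tau)=B(\tau)$ by continuity. By \eqref{eq:potential}, this equality reads $\tau(G_0(\tau)-q_0)=(1-\tau)(F_1(\tau)-q_1)$. So the equation in \eqref{eq:glue} holds with $\rho=G_0(\tau)+F_1(\tau)-q_0-q_1$. The right derivative of $H_x$ at $\tau$ is at least $q_0+q_1$. It is also at most the right derivative $G_0(\tau)+F_1(\tau)$ of $B$. Hence $\rho\ge0$.

By \eqref{eq:glue}, the measure $\nu_x$ has $(N_0,N_1)=(G_0,F_1)$ at $\tau$, and therefore on all of $[\tau,1]$. In particular it is feasible. The interval $[\tau,1]$ contributes $R(\tau)$ to the integral in \eqref{eq:leftward}. The interval $[0,\tau)$ contributes at most $L(x)$, by \eqref{eq:caps} and Lemma~\ref{lem:greedy}(iii).
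\end{proof}

\begin{theorem}\label{thm:formula}
Every finitely supported $\cD$ satisfies $\ldce(\cD)=\min\{\Phi(\cD),\Phi(\cD^\dagger)\}$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:cdf} and~\ref{lem:glue}, applied to $\cD$ and to $\cD^\dagger$, show that the left side is at most the right side. Both sides are invariant under reflection, so for the converse we may take $\nu,x,\tau$ as in Proposition~\ref{prop:phases}. Let $H$ be the potential of $\nu$. Part (c) gives $H(\tau)=B(\tau)$, while part (a) and Lemma~\ref{lem:greedy}(i) give $H(\tau)\le H_x(\tau)$. Thus $\tau\le T(x)$, and $R(\tau)\ge R(T(x))$. By \eqref{eq:leftward} and parts (b) and (c),
\[\ldce(\cD)=\cost(\nu)\ge\E_\cD[y-v]+2L(x)+2R(\tau)\ge\Phi(\cD).\qedhere\]
\end{proof}

\subsection{Dynamic programming}\label{ssec:dp}

We evaluate \eqref{eq:phi} by computing its objective on all of $[0,m_1]$. To do so, we run the recursion \eqref{eq:recursion} for all $x$ simultaneously, using the following data structure.

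\begin{lemma}\label{lem:tree}
There is a data structure, $\Tree$, which stores $O(n)$ points $(x,h)\in\R^2$ with distinct abscissae $x$, and performs each of the following in $O(\log n)$ time.
\begin{itemize}
\item $\Insert(x,h)$ adds a point.
\item $\Apply(I,a,b,c)$ replaces $h$ by $ah+bx+c$ in every point whose abscissa lies in the interval $I$.
\item $\Search(P)$ takes a constant-time predicate $P(x,h)$ which, in order of abscissae, is false on a prefix of the points and true on the rest. It returns the last false point and the first true point, when they exist.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:dp}
We can compute $\Phi(\cD)$, and a minimizer $x$ in \eqref{eq:phi}, in time $O(n\log n)$.
\end{proposition}
\begin{proof}
After sorting, we tabulate $F_0,F_1,G_0,G_1,B,R$ at the points $t_i$ by prefix and suffix sums. The function
\[L(x)=\sum_{i=0}^{k-1}(t_{i+1}-t_i)\big(\min(G_1(t_i),x)-F_1(t_i)\big)_+\]
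is a sum of $k$ piecewise linear terms with at most two breakpoints each. One more sort lists its $O(n)$ linear pieces. If $m_1=0$, only $x=0$ has to be evaluated, which takes $O(n)$ time by \eqref{eq:recursion}. So assume that $m_1>0$.

Say that an $\Tree$ \emph{represents} $h:[0,m_1]\to\R$ if its points lie on the graph of $h$, its abscissae include $0$ and $m_1$, and $h$ is affine between consecutive abscissae. With one $\Search$ and one interpolation we can then evaluate $h$ anywhere, and so we can add any abscissa. In the same way we can find $\min\{x:g(x)\ge0\}$, or learn that this set is empty, for any nondecreasing $g$ which is affine between consecutive abscissae and computable from $(x,h(x))$ in constant time.

\emph{The sweep.} The functions $h_0=0$ and $h_1=t_1F_0(0)$ are constant, and two points represent each of them. Suppose that the tree represents $h_i$, where $1\le i<k$. The first term of the minimum in \eqref{eq:recursion} is at most the second exactly when
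\[g_i(x)\defeq h_i(x)+(1-t_i)\max(F_1(t_i),x)-t_iF_0(t_i)\ge0.\]
By Lemma~\ref{lem:greedy}(ii), $g_i$ is nondecreasing. Add the abscissa $F_1(t_i)$, after which $g_i$ is affine between consecutive abscissae. Then add $\min\{x:g_i(x)\ge0\}$, if it exists. These two numbers cut $[0,m_1]$ into at most three intervals. On the closure of each, \eqref{eq:recursion} has the form $h_{i+1}(x)=ah_i(x)+bx+c$ with known coefficients. After at most three calls to $\Apply$, on disjoint intervals, the tree represents $h_{i+1}$.

A sweep through $h_0,\dots,h_k$ therefore takes $O(n\log n)$ time. Abscissae are never changed or removed, so they all belong to one set $X$ of size $O(n)$.

\emph{Locating $T(x)$.} Let $d_i(x)\defeq h_i(x)-B(t_i)$, which is nondecreasing in $x$. During a first sweep we record $x_i\defeq\min\{x\in[0,m_1]:d_i(x)\ge0\}$, with $x_i\defeq\infty$ if there is no such $x$. Note that $x_0=0$. Let $z_i\defeq\min_{j\ge i}x_j$ and $z_{k+1}\defeq\infty$. Since $H_x-B$ is affine on each $[t_j,t_{j+1}]$,
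\[T(x)\ge t_i\iff d_j(x)\ge0\text{ for some }j\ge i\iff x\ge z_i.\]
The intervals $J_i\defeq[z_i,z_{i+1})\cap[0,m_1]$, for $0\le i\le k$, partition $[0,m_1]$. On $J_k$ we have $T(x)=1$ and $R(T(x))=0$. For $i<k$ and $x\in J_i$, we have $T(x)\in[t_i,t_{i+1})$ and $d_i(x)\ge0>d_{i+1}(x)$. As $R$ is also affine on $[t_i,t_{i+1}]$, it follows that
\begin{equation}\label{eq:mobius}
R(T(x))=R(t_i)+\big(R(t_{i+1})-R(t_i)\big)\frac{d_i(x)}{d_i(x)-d_{i+1}(x)}.
\end{equation}

\emph{Listing the pieces.} We perform a second sweep. While the tree represents $h_i$, we list the linear pieces of $h_i$ on $J_{i-1}\cup J_i$, where $J_{-1}\defeq\emptyset$, by repeated calls to $\Search$. The intervals $J_i$ are disjoint, so each element of $X$ is listed at most twice. This sweep thus also takes $O(n\log n)$ time.

Now cut $[0,m_1)$ at the elements of $X$, at the $z_i$, and at the breakpoints of $L$. This gives $O(n)$ intervals which are closed on the left and open on the right. By \eqref{eq:mobius}, on each of them $L(x)+R(T(x))$ is a known affine function plus a known ratio of affine functions with positive denominator. Such a function is either affine, or of the form $c_1x+c_2+\frac{c_3}{x-c_4}$ with $c_3\ne0$. In the latter case it has stationary points only if $c_1c_3>0$, and they are $c_4\pm\sqrt{c_3/c_1}$.

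We know that the minimum in \eqref{eq:phi} exists. It is therefore attained at $m_1$, at the left endpoint of a piece, or at a stationary point inside a piece which is not affine. We evaluate these $O(n)$ candidates and return the best.
\end{proof}

\begin{theorem}\label{thm:exact}
There is a deterministic algorithm which, given a distribution $\cD$ supported on $n$ points of $[0,1]\times\{0,1\}$, computes $\ldce(\cD)$ and a coupling $\Pi\in\ext(\cD)$ attaining it in time $O(n\log n)$. The coupling has $O(n)$ atoms, and $u$ takes at most one value outside $\{v_i\}_{i\in[n]}$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:dp} to $\cD$ and to $\cD^\dagger$. By Theorem~\ref{thm:formula}, the smaller value is $\ldce(\cD)$. By symmetry, suppose it is $\Phi(\cD)$, with minimizer $x$. The measure $\nu_x$ of Lemma~\ref{lem:glue} is then optimal, and we can build it in $O(n)$ time. It is supported on $\{v_i\}_{i\in[n]}\cup\{T(x)\}$, because $\gamma_x(\{0\})=\mu_0(\{0\})$. The two increasing matchings in the proof of Lemma~\ref{lem:cdf} have $O(n)$ atoms, and are found by merging sorted lists.
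\end{proof}

\subsection{Implementation of \texorpdfstring{$\Tree$}{AffineTree}}\label{ssec:tree}

The data structure uses the standard technique of lazy updates, as does the segment tree of \cite{HJTY24}. Our abscissae are not known in advance, so we use a balanced search tree.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The maps $(x,h)\mapsto(x,ah+bx+c)$ include the identity, are closed under composition, and can be composed in constant time. They do not change abscissae. We keep an AVL tree keyed by abscissa, in which each node holds a point and a \emph{pending} map. The invariant is that the true point at a node is obtained from the stored one by applying the pending maps of its proper ancestors, from its parent up to the root.

To \emph{mark} a node with a map $\psi$, apply $\psi$ to its stored point and replace its pending map $\phi$ by $\psi\circ\phi$. To \emph{push} a node, mark its children with its pending map and reset that map to the identity. Pushing changes no true point. Every operation pushes each node that it visits on its way down from the root, so the points that it reads are true.

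$\Search$ is one descent. It goes left at true points and right at false points, and remembers the latest point of each kind. $\Insert$ is an AVL insertion. Its rotations involve only nodes on the search path, whose pending maps are the identity, so they preserve the invariant. For $\Apply$, descend to the two endpoints of $I$. The points with abscissa in $I$ consist of $O(\log n)$ nodes on these paths and $O(\log n)$ whole subtrees hanging from them. Update the points of the former, and mark the roots of the latter. Each operation spends constant time on each of $O(\log n)$ nodes.
\end{proof}

\section{Calibration testing}\label{sec:testing}

Running Theorem~\ref{thm:exact} on the whole sample would take $O(n\log n)$ time. In Section~\ref{ssec:compress} we compress the sample to $O(\sqrt n)$ atoms in linear time, while keeping the optimal statistical rate. Section~\ref{ssec:test} then gives the tester. In this section, $\cD$ is an arbitrary distribution on $[0,1]\times\{0,1\}$.

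\subsection{Compressing the sample}\label{ssec:compress}

For $v\in[0,1]$, let $[v]_j$ be its binary expansion truncated to $j$ digits. We write $1$ as $0.111\ldots$, and use the terminating expansion for the other dyadic rationals. Then $[v]_0=0$, $\,0\le v-[v]_j\le2^{-j}$, and $[v]_j-[v]_{j-1}\in\{0,2^{-j}\}$. Given $[v]_{j-1}$, one comparison determines $[v]_j$.

\begin{lemma}\label{lem:compress}
There is a deterministic algorithm which, given $n$ independent draws $\{(v_i,y_i)\}_{i\in[n]}$ from $\cD$, returns a distribution $\hcD$ with $O(\sqrt n)$ atoms such that
\[\E\,|\ldce(\hcD)-\ldce(\cD)|\le\frac{11}{\sqrt n}.\]
It makes one pass, takes $O(n)$ time, stores $O(\sqrt n)$ numbers, and reads at most $3n$ binary digits of the predictions.
\end{lemma}
\begin{proof}
Let $\ell\defeq\lceil\frac12\log_2n\rceil$, and let $n_j\defeq\lceil n2^{-j/2}\rceil$ for $j\in[\ell]$. Let $\widehat m_y$ be the fraction of the samples with label $y$. For $t\in[0,1)$, define
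\[A_{j,y}(t)\defeq\frac1{n_j}\sum_{i\in[n_j]}\ind\big(y_i=y,\ [v_i]_{j-1}\le t<[v_i]_j\big),\qquad\widetilde F_y(t)\defeq\widehat m_y-\sum_{j\in[\ell]}A_{j,y}(t).\]
The function $\widetilde F_y$ is constant on each of the $2^\ell\le2\sqrt n$ dyadic cells of length $2^{-\ell}$. Sort its $2^\ell$ values into nondecreasing order and clip them to $[0,\widehat m_y]$. Call the result $\widehat F_y$, and set $\widehat F_y(1)\defeq\widehat m_y$. Then $\widehat F_0$ and $\widehat F_1$ are the distribution functions of a distribution $\hcD$ whose predictions are multiples of $2^{-\ell}$.

\emph{Efficiency.} Keep a complete binary tree of the dyadic intervals of depth at most $\ell$, with one counter per node and label. Sample $i$ walks down from the root, taking step $j$ as long as $i\le n_j$. The interval from $[v_i]_{j-1}$ to $[v_i]_j$ is either empty or the left half of the current dyadic interval, so a step makes one comparison and increments at most one counter. The number of steps is $\sum_jn_j\le(1+\sqrt2)n+\ell\le3n$. One traversal of the tree then yields $\widetilde F_0$ and $\widetilde F_1$, and sorting takes $O(\sqrt n\log n)$ time.

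\emph{Accuracy.} The intervals from $[v]_{j-1}$ to $[v]_j$, for $j\in[\ell]$, partition $[0,[v]_\ell)$. Hence $\E\widetilde F_y(t)=\Pr[y_1=y,\ [v_1]_\ell\le t]$, and the bias satisfies
\[\sum_y\norm{\E\widetilde F_y-F_y}_1=\E\big[v_1-[v_1]_\ell\big]\le2^{-\ell}\le\frac1{\sqrt n}.\]
Let $a_{j,y}(t)\defeq\E A_{j,y}(t)$. The variance of $A_{j,y}(t)$ is at most $a_{j,y}(t)/n_j$, and $\sum_y\norm{a_{j,y}}_1\le2^{-j}$. By the Cauchy--Schwarz inequality,
\[\sum_y\E\norm{A_{j,y}-a_{j,y}}_1\le\sum_y\int_0^1\sqrt{\frac{a_{j,y}(t)}{n_j}}\dd t\le\sqrt{\frac{2\cdot2^{-j}}{n_j}}\le\sqrt{\frac2n}\,2^{-j/4}.\]
The sum of these bounds over $j\ge1$ is less than $7.5/\sqrt n$. Let $\xi\defeq|\widehat m_1-m_1|=|\widehat m_0-m_0|$, so that $\E\xi\le\frac1{2\sqrt n}$. Together, these estimates give
\[\sum_y\E\norm{\widetilde F_y-F_y}_1\le\frac{1+7.5}{\sqrt n}+2\,\E\xi\le\frac{9.5}{\sqrt n}.\]
If $a\ge b$ and $f\le f'$, then $|b-f|+|a-f'|\le|a-f|+|b-f'|$. Since $F_y$ is nondecreasing, exchanging the values on two cells that are out of order does not increase the $L^1$ distance to $F_y$. So neither does sorting. Since $F_y$ takes values in $[0,m_y]$, clipping adds at most $\xi$ to this distance. Lemma~\ref{lem:stable} now gives
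\[\E\,|\ldce(\hcD)-\ldce(\cD)|\le\frac{9.5}{\sqrt n}+3\,\E\xi\le\frac{11}{\sqrt n}.\qedhere\]
\end{proof}

\subsection{Testing via exact LDTC}\label{ssec:test}

\begin{theorem}\label{thm:test}
Let $0\le\eps_2<\eps_1\le1$ and $n\ge66^2(\eps_1-\eps_2)^{-2}$. There is a deterministic $(\eps_1,\eps_2)$-tolerant calibration tester with $n$ samples which runs in time $O(n)$. It makes one pass, stores $O(\sqrt n)$ numbers, and reads at most $3n$ binary digits of the predictions.
\end{theorem}
\begin{proof}
The tester has three steps.
\begin{enumerate}
\item Compute $\hcD$ using Lemma~\ref{lem:compress}.
\item Compute $\ldce(\hcD)$ using Theorem~\ref{thm:exact}.
\item Answer ``yes'' if and only if $\ldce(\hcD)\le\frac{\eps_1+\eps_2}2$.
\end{enumerate}
A wrong answer requires $|\ldce(\hcD)-\ldce(\cD)|\ge\frac{\eps_1-\eps_2}2$. By Markov's inequality, this has probability at most $\frac{22}{(\eps_1-\eps_2)\sqrt n}\le\frac13$. The solver of Theorem~\ref{thm:exact} uses space linear in the size of its input, so the second step takes $O(\sqrt n\log n)$ time and $O(\sqrt n)$ space. The stated bounds then follow from Lemma~\ref{lem:compress}.
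\end{proof}

The tester can also do without square roots. It only needs to compare each stationary point in Proposition~\ref{prop:dp} with the ends of its piece, and each candidate value with the threshold, and these comparisons can be made by squaring.

\begin{corollary}\label{cor:test}
For $0\le\eps_2<\eps_1\le\frac12$, the optimal running time of an $(\eps_1,\eps_2)$-tolerant calibration tester is $\Theta((\eps_1-\eps_2)^{-2})$. In particular, for $\eps\le\frac12$, the optimal running time for $\eps$-calibration testing is $\Theta(\eps^{-2})$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:test}. A tester which takes $s$ steps inspects at most $s$ samples, so it can be simulated with $s$ independent draws. The lower bound then follows from Lemma~\ref{lem:samples}.
\end{proof}

\section{Lower bounds for exact computation}\label{sec:lower}

We finish by showing that the logarithm and the square roots in Theorem~\ref{thm:exact} are both needed. For the logarithm, we use a theorem of Ben-Or on algebraic computation trees, whose operations are $+,-,\times,\div$, square roots and sign tests.

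\begin{proposition}[\cite{Ben83}]\label{prop:benor}
An algebraic computation tree which decides membership in a set $Z\subseteq\R^n$ with $C$ connected components has depth at least $c\log C-c'n$, for absolute constants $c,c'>0$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Every algebraic computation tree which computes the LDTC of the empirical distribution of $n$ given samples has depth $\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Let $r$ be the largest integer with $r(r-1)\le n$, and let $s\defeq r(r-1)/2=\Theta(n)$. For each $j\in[r-1]$, take $r$ samples with prediction $j/r$, exactly $j$ of which have label $1$. Pad to $n$ samples with copies of $(0,0)$. This dataset is calibrated, and $s$ of its labels are $1$.

Fix its label vector, and let $Z$ be the set of prediction vectors in $[0,1]^n$ whose empirical LDTC with these labels is zero. By Lemma~\ref{lem:cdf}, the LDTC vanishes exactly when the dataset is calibrated. Every prediction is then a fraction with denominator at most $n$, so $Z$ is finite and each of its points is a connected component. Permuting the predictions of the samples with label $1$ shows that
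\[|Z|\ge\frac{s!}{\prod_{j\in[r-1]}j!}\ge\frac{s!}{r^s}\ge\left(\frac{r-1}{2e}\right)^s=2^{\Omega(n\log n)}.\]
A tree for the LDTC decides membership in $Z$ with $O(n)$ additional operations, so Proposition~\ref{prop:benor} applies.
\end{proof}

Without square roots, an algorithm with rational constants maps rational inputs to rational outputs. The following example rules this out, and it exhibits all three phases.

\begin{lemma}\label{lem:irrational}
Let $\cD$ be the empirical distribution of two copies of $(\frac14,0)$, three copies of $(\frac12,1)$, and one copy of $(1,0)$. Then $\ldce(\cD)=\frac16(\sqrt2-\frac12)$.
\end{lemma}
\begin{proof}
Measure mass in units of $\frac16$, and let $z\defeq\sqrt2-1$. Move $z$ ones to $\frac14$, where they join $3z$ zeros. Move the other $2-3z$ zeros from $\frac14$ to $\frac12$, where they join equally many ones. The remaining $1+2z$ ones meet the last zero at $\tau\defeq\frac{1+2z}{2+2z}=1-\frac{\sqrt2}4$. This coupling is calibrated, and its total movement is $\frac z2+\frac1{1+z}=\sqrt2-\frac12$.

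For the lower bound, let $f(\frac14,0)\defeq0$, $f(\frac12,1)\defeq\frac14$ and $f(1,0)\defeq\sqrt2-\frac54$, so that $\E_\cD f=\frac16(\sqrt2-\frac12)$. Every $\Pi\in\ext(\cD)$ satisfies
\[\E\big[|u-v|-f(v,y)\,\big|\,u\big]\ge u\left(\left|u-\tfrac12\right|-\tfrac14\right)+(1-u)\min\left\{\left|u-\tfrac14\right|,\ \tfrac94-\sqrt2-u\right\}.\]
With the first term of the minimum, the right side is at least $(1-2u)|u-\frac14|$ for $u\le\frac12$, and equals $\frac u2-\frac14$ for $u\ge\frac12$. With the second term, it is at least $2(u-\tau)^2$. It is thus nonnegative, and $\E|u-v|\ge\E_\cD f$.
\end{proof}

\end{document}
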